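# The Smoothed Likelihood of Doctrinal Paradox up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting separately on logically related propositions can produce an inconsistent outcome, known as the *doctrinal paradox*. Liu and Xia proved that its smoothed likelihood under a quota rule is $0$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$ or $\Theta(1)$. Their theorem assumes independent premises, one conclusion, and a closed, strictly positive set $\Pi$ of vote distributions. They asked about general agendas and about removing strict positivity.

For every fixed agenda and quota rule, we give a variational formula that is tight up to a constant factor, even when the likelihood is exponentially small. For the max-adversary it requires no assumption on $\Pi$. For the min-adversary it requires strict positivity, and a variant allows zero probabilities if the nonzero ones are bounded below. When $\Pi$ is closed and strictly positive, the max-smoothed likelihood is $0$ or $\Theta(n^{-\rho/2}e^{-nI})$, and we identify the rate $I$ and the integer $\rho$. Other powers of $n$ occur in general. Without positivity, the max-smoothed likelihood can be $\Theta(n^{-\gamma})$ for any real $\gamma>0$. With just two strictly positive distributions, the min-smoothed likelihood can carry an irrational power of $n$.

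## 1 Introduction

In *judgement aggregation*, a group must answer several yes/no questions whose answers constrain one another. For instance, a council considers three projects and can afford at most two. Each member submits an affordable plan, and each project is decided by majority.

**Example 1 (Doctrinal paradox).** All three members below respect the budget, but the council does not.

| | Project 1 | Project 2 | Project 3 | Affordable? |
|---|---|---|---|---|
| Agent 1 | Y | Y | N | Yes |
| Agent 2 | Y | N | Y | Yes |
| Agent 3 | N | Y | Y | Yes |
| Majority | Y | Y | Y | **No** |

The name *doctrinal paradox* comes from the study of courts, where several premises determine one conclusion [10]. We use it for an inconsistent outcome on any agenda. Natural axioms make such outcomes unavoidable [12], so one would like to know how often they occur.

Liu and Xia [13] studied this in a model that combines an adversary with independent noise. Their theorem sorts the likelihood into the four classes $0$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$ and $\Theta(1)$. It does not distinguish a rule that fails with probability $0.99^n$ from one that fails with probability $0.5^n$. It also excludes agendas like that of Example 1, and agents who never cast certain votes. Both exclusions are posed as open problems in [13]. We therefore ask:

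> ***What is the order of magnitude of the smoothed likelihood, for general agendas and general noise?***

There are two obstacles. The adversary can make the covariance of the vote counts degenerate at a speed that depends on $n$, so estimates for a fixed distribution do not suffice. In addition, the paradox may be confined to a thin region where divisibility matters.

**Our Model.** We use the smoothed framework of Xia [17], as in [13]. An adversary assigns to each of $n$ agents a distribution from a set $\Pi$. The votes are then drawn independently and form a profile $P$. Define

$$\mathrm{DP}^{\max}(n)=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(P\text{ is a paradox}),\qquad \mathrm{DP}^{\min}(n)=\inf_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(P\text{ is a paradox}).$$

The agenda, the rule and $\Pi$ are fixed. Implicit constants may depend on them, but not on $n$.

**Our Contributions.** We show that a Chernoff bound, divided by the square root of a suitable determinant, has the correct order.

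**Theorem 1 (Informal).** *Fix any agenda and any quota rule. For every $\Pi$, $\mathrm{DP}^{\max}(n)$ is within a constant factor of the corrected Chernoff bound, optimized over mixtures of boundedly many distributions from $\Pi$. The same holds for $\mathrm{DP}^{\min}(n)$ if $\Pi$ is strictly positive.*

This covers every instance of the theorem of [13], and it settles both open problems for the max-adversary. We also prove the following.

- For closed, strictly positive $\Pi$, $\mathrm{DP}^{\max}(n)$ is $0$ or $\Theta(n^{-\rho/2}e^{-nI})$, where $I$ and the integer $\rho$ are read off from convex programs (Theorem 2).
- Without positivity, the four classes of [13] no longer suffice. Two distributions already give $\Theta(n^{-1/4})$, and suitable agendas and closed sets give every order $\Theta(n^{-\gamma})$ with $\gamma>0$ (Example 4).
- Within the setting of [13], $\mathrm{DP}^{\min}(n)$ can be $\Theta(n^{-\gamma}0.9^n)$ for any $\gamma\in(1,2)$ (Example 3).
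- We determine $\mathrm{DP}^{\min}(n)$ up to a constant factor whenever the nonzero probabilities are bounded below, which includes all finite $\Pi$. For arbitrary closed $\Pi$ we determine it only up to a factor $e^{o(n)}$ (Theorem 3).

**Proof techniques.** We tilt the votes exponentially and choose the tilt with a logarithmic barrier. This places a whole box of typical tilted outcomes within a bounded number of votes of the paradox. A small-ball estimate, valid for every covariance matrix, gives the probability of the box. A bounded number of reserved agents then supply the missing votes.

**Related Work and Discussions.** List [11] studied the limiting probability of the paradox under i.i.d. votes. The closest work is [13], which rests on Xia's theorem about Poisson multinomial variables in polyhedra [18]. Xia's theorem also applies to general agendas with rational quotas, but it assumes strict positivity and leaves the exponential case as $\exp(-\Theta(n))$. We take the polyhedral viewpoint and the notion of an effective outcome from these two papers. Flanigan, Halpern and Psomas [7] discuss the drawbacks of positivity and obtain bounds for voting axioms under Mallows noise.

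Sharp large deviations for i.i.d. sums go back to Bahadur and Rao [1]; see Ney [14] and Iltis [9] for vectors. In social choice, Caizergues et al. [3] obtain asymptotic equivalents for the probability that a candidate passes given pairwise thresholds. Their estimates are finer than ours, but concern i.i.d. votes with full support.

Exponential tilting and logarithmic barriers are standard tools. A Gaussian determinant at an optimal tilt appears in the counting formulas of Barvinok and Hartigan [2], and our Fourier argument follows Esseen's method [6]. Our contribution is an estimate that is uniform over the adversary's choices, degenerate ones included.

## 2 Preliminaries

**Basics of Judgement Aggregation.** An *agenda* with $k$ propositions is described by the nonempty set $\mathcal X\subseteq\{0,1\}^k$ of consistent judgements. A *vote* is an element of $\mathcal X$, and a *profile* is a sequence of votes. In [13], $\mathcal X=\{(\omega,f(\omega)):\omega\in\{0,1\}^{k-1}\}$ for a Boolean function $f$.

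**Quota Rules.** A quota rule $r$ has thresholds $q\in[0,1]^k$, possibly irrational, and tie-breaking values $d\in\{0,1\}^k$. Suppose $n_i$ of the $n$ agents accept proposition $i$. Then $r(P)_i$ is $1$, $d_i$ or $0$ according as $n_i>q_in$, $n_i=q_in$ or $n_i<q_in$.

**Sets of Distributions.** Let $\Pi$ be a nonempty set of distributions on $\mathcal X$, and let $V$ be the union of their supports. We call $\Pi$

- *strictly positive* if, for some $\epsilon>0$, we have $\pi(x)\ge\epsilon$ for all $\pi\in\Pi$ and $x\in V$;
- *gapped* if, for some $\epsilon>0$, every value $\pi(x)$ is $0$ or at least $\epsilon$.

The definition of strict positivity in [13] also requires $V=\mathcal X$. Every finite set is gapped.

A *mixture* $\mu$ is a finitely supported probability measure on $\Pi$. The *empirical mixture* $\mu_{\vec\pi}$ of an assignment $\vec\pi\in\Pi^n$ gives weight $1/n$ to each agent's distribution.

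**Doctrinal Paradox.** A profile $P$ is a *paradox* if $r(P)\notin\mathcal X$. An outcome $\alpha\in\{0,1\}^k$ is *effective at $n$* if $r(P)=\alpha$ for some $P\in V^n$. Let $\mathcal A_n$ be the set of inconsistent outcomes that are effective at $n$. Vector inequalities are coordinatewise, and a maximum over the empty set is $0$.

## 3 Sharp Characterization of the Smoothed Likelihood

**Intuition.** An outcome $\alpha$ requires $k$ margins to be nonnegative. Tilting the votes by a vector $\lambda$ makes this typical, at a cost measured by the Chernoff bound. Margin $i$ then contributes mainly within a window of width $\max(1,1/\lambda_i)$. The Chernoff bound ignores the chance of hitting all these windows at once, and a determinant supplies that factor.

**Definition 1 (Margins and tilts).** Let $\alpha$ be effective at some $n$. The *margin* of a vote $x$ is the vector $z(x)$ with
$$z(x)_i=(2\alpha_i-1)(x_i-q_i).$$
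Let $W_\alpha$ be the union of the supports of all distributions $u$ on $V$ with $\sum_xu(x)z(x)\ge0$. For $\lambda\in\mathbb R^k$ and a mixture $\mu$, put
$$\Lambda_{\pi,\alpha}(\lambda)=\ln\sum_{x\in W_\alpha}\pi(x)e^{\lambda\cdot z(x)},\qquad \Lambda_{\mu,\alpha}=\sum_\pi\mu(\pi)\Lambda_{\pi,\alpha},\qquad I_\alpha(\mu)=-\inf_{\lambda\ge0}\Lambda_{\mu,\alpha}(\lambda).$$

**Definition 2 (Corrected Chernoff bound).** For $\lambda\ge 0$, let $D_\lambda$ be the diagonal matrix with entries $\min(1,\lambda_i)$. For a smooth convex function $K$, put
$$B(K)=\inf_{\lambda\ge0}\ \frac{e^{K(\lambda)}}{\sqrt{\det\big(\mathrm{Id}+D_\lambda\nabla^2K(\lambda)D_\lambda\big)}}.\tag{1}$$
Let $\Phi_{n,\alpha}(\mu)=B(n\Lambda_{\mu,\alpha})$. If some atom of $\mu$ gives $W_\alpha$ probability zero, then $\Lambda_{\mu,\alpha}=-\infty$ and we set $\Phi_{n,\alpha}(\mu)=0$.

**Theorem 1 (Smoothed likelihood up to a constant factor).** *Fix an agenda and a quota rule.*

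*(a) For every $\Pi$,*
$$\mathrm{DP}^{\max}(n)=\Theta\Big(\sup_\mu\max_{\alpha\in\mathcal A_n}\Phi_{n,\alpha}(\mu)\Big).$$

*(b) For every strictly positive $\Pi$,*
$$\mathrm{DP}^{\min}(n)=\Theta\Big(\inf_\mu\max_{\alpha\in\mathcal A_n}\Phi_{n,\alpha}(\mu)\Big).$$

*Both statements remain true if $\mu$ is restricted to at most $N$ atoms, where $N$ depends only on $k$.*

Thus the number of variables in these optimization problems does not grow with $n$, and divisibility enters only through $\mathcal A_n$.

### 3.1 Applications of Theorem 1

Let $\Pi$ be closed, and consider the convex program
$$I_\alpha=-\min_{\lambda\ge0}\max_{\pi\in\Pi}\Lambda_{\pi,\alpha}(\lambda).$$
Appendix C shows that the minimum is attained. Let $J_\alpha$ be the set of coordinates that are positive in some minimizer. Let $\rho_\alpha$ be the affine dimension of the projection of $W_\alpha$ onto these coordinates, with $\rho_\alpha=0$ if $J_\alpha=\emptyset$. For $\mathcal A_n\ne\emptyset$, put
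$$I_n^{\max}=\min_{\alpha\in\mathcal A_n}I_\alpha,\qquad I_n^{\min}=\sup_\mu\min_{\alpha\in\mathcal A_n}I_\alpha(\mu).$$
These rates depend on $n$ only through $\mathcal A_n$.

**Theorem 2 (Rates and exponents).** *Let $\Pi$ be closed, and consider those $n$ with $\mathcal A_n\neq\emptyset$.*

*(a) The quantity $e^{nI_n^{\max}}\mathrm{DP}^{\max}(n)$ is $\Omega(n^{-k/2})$ and $O(1)$.*

*(b) If $\Pi$ is strictly positive, then*
$$\mathrm{DP}^{\max}(n)=\Theta\Big(\max_{\alpha\in\mathcal A_n}n^{-\rho_\alpha/2}e^{-nI_\alpha}\Big).$$

*(c) If $\Pi$ is semialgebraic (for example, finite), then $\mathrm{DP}^{\max}(n)=n^{-\gamma+o(1)}e^{-nI_n^{\max}}$, where $\gamma\in[0,k/2]$ depends on $n$ only through $\mathcal A_n$.*

*If $\Pi$ is strictly positive, then (a) and (c) also hold for $\mathrm{DP}^{\min}$ and $I_n^{\min}$.*

A singleton $\Pi$ is strictly positive in our sense, so part (b) covers every i.i.d. model on every agenda. Our first application makes an exponential case of [13] explicit.

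**Example 2 (An exact rate).** Take two premises, their conjunction, majority, and odd $n\ge3$. Let
$$\pi_1=(0.12,0.12,0.12,0.64),\qquad\pi_2=(0.1,0.1,0.1,0.7)$$
on the premise values $00,01,10,11$. For $\Pi=\{\pi_1,\pi_2\}$, Example 6 of [13] gives $\exp(-\Theta(n))$.

Here $\mathcal A_n$ contains only $\alpha=(1,1,0)$, and $W_\alpha=\mathcal X$. At $\lambda^*=(0,0,\ln\frac{16}9)$, the strictly convex function $\Lambda_{\pi_1,\alpha}$ has gradient $(\frac16,\frac16,0)$. So $\lambda^*$ is its unique minimizer over $\lambda\ge0$. Its value there is $\ln0.96$, which exceeds $\Lambda_{\pi_2,\alpha}(\lambda^*)$. Hence $\rho_\alpha=1$ and
$$\mathrm{DP}^{\max}(n)=\Theta(0.96^n/\sqrt n).$$

The next example satisfies all assumptions of [13]. It shows that the half-integer exponents of Theorem 2(b) do not carry over to the min-adversary.

**Example 3 (Irrational exponents).** Take majority, odd $n$, six premises, and the conclusion $(x_1\wedge x_2)\vee(x_3\wedge x_4\wedge x_5\wedge x_6)$.

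First consider one pair of premises. For $c\in[0.04,0.11]$, let
$$\nu_c=\Big(4c,\ \tfrac{1-5c}2,\ \tfrac{1-5c}2,\ c\Big)$$
on $00,01,10,11$. For the outcome $(1,1)$, the function $\Lambda_{\nu_c}$ has zero gradient and value $\ln(1-c)$ at $(\ln2,\ln2)$. By (5) and Lemma 7 in the appendix, agents with parameters $c_j$ accept both premises with probability $\Theta(n^{-1}\prod_j(1-c_j))$.

Let $\pi_{u,v}$ draw the three pairs independently, with parameters $1-u$, $1-\sqrt v$ and $1-\sqrt v$. Fix $\theta\in(0,1)$, and let $\Pi$ consist of the two distributions with
$$(u,v)=0.9\,\big(e^{s\theta},e^{-s(1-\theta)}\big),\qquad s=\pm0.01.$$
Each agent accepts the conclusion with probability below $1/8$, so a majority does so with probability at most $0.67^n$. Up to this error, the paradox is the event that the accepted premises satisfy one of the two conjunctions. If $y$ is the sum of the agents' values of $s$, this event has probability
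$$\Theta\Big(0.9^n\big(n^{-1}e^{\theta y}+n^{-2}e^{-(1-\theta)y}\big)\Big).$$
The minimum is at $y=-\ln n+O(1)$, which the adversary can reach for large $n$. Therefore
$$\mathrm{DP}^{\min}(n)=\Theta(n^{-1-\theta}\,0.9^n).$$

The last example shows what changes without positivity.

**Example 4 (Every polynomial order).** Take three premises, their conjunction, majority, and odd $n$. Fix $a\ge1$ and let $\Pi=\{\pi_t:t\in[0,1]\}$. Under $\pi_t$, the following choices are independent:

- $x_1$ is a fair coin;
- $x_2=x_1$ with probability $t$, and $x_2=1-x_1$ otherwise;
- $x_3=1$ with probability $(1-t^a)/2$.

We claim that $\mathrm{DP}^{\max}(n)=\Theta(n^{-1/(4a)})$. Each agent accepts the conclusion with probability at most $1/4$. So, up to an exponentially small error, the paradox is the event that all three premises pass.

Condition on the $m$ agents with $x_1=x_2$. The first two margins are $S+U$ and $S-U$, where $S$ and $U$ are independent centered fair binomials with $m$ and $n-m$ trials. Both premises pass when $S>|U|$. This has probability $O(\sqrt{m/n})$ for all $m$, and $\Theta(\sqrt{m/n})$ for all sufficiently large $m\le n/2$.

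Let $\tau$ be the average of the agents' parameters. By Jensen's and Hoeffding's inequalities, all three premises pass with probability
$$O\big(\sqrt\tau\,e^{-n\tau^{2a}/2}\big)=O(n^{-1/(4a)}).$$
For the lower bound, give every agent $t=n^{-1/(2a)}$. Then $m=\Theta(nt)$ with high probability, and the third premise passes with constant probability.

For $a=1$, it is enough to give $\pi_1$ to $\lfloor\sqrt n\rfloor$ agents and $\pi_0$ to the rest. So the two-element set $\{\pi_0,\pi_1\}$ has $\mathrm{DP}^{\max}(n)=\Theta(n^{-1/4})$.

Finally, take $\ell$ independent blocks of this kind, and let the conclusion be the conjunction of all $3\ell$ premises. The probabilities multiply and give $\Theta(n^{-\ell/(4a)})$. Every positive exponent has this form.

### 3.2 Proof Sketch of Theorem 1

**Step 1** bounds the probability of $\alpha$ from above by tilting and anti-concentration. **Step 2** proves a matching lower bound for *near misses*, whose margins may be negative by a constant. **Step 3** shows that boundedly many additional votes turn any near miss into a profile with outcome $\alpha$. In **Step 4**, the max-adversary reserves some agents to cast these votes. In **Step 5**, strict positivity lets any agent cast them, so the min-adversary cannot prevent it. Appendix B gives the details.

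### 3.3 The Min-Adversary without Strict Positivity

When supports differ, whether $\alpha$ can occur depends on the assignment. We account for this by adding cutting planes to the quota constraints.

Group the agents by the support $T\subseteq\mathcal X$ of their distribution. The *grouped histogram* $Y$ has a coordinate for each pair $(T,x)$ with $x\in T$, which counts the agents of group $T$ who vote $x$. The possible values of $Y$ with outcome $\alpha$ are the integer solutions of a linear system, consisting of nonnegativity, the group sizes, and the quota constraints. Only its right-hand side depends on $n$ and $\vec\pi$.

By Fact (F3) in Appendix A, there is a fixed integer matrix $M=M_\alpha$ such that the convex hull $Q$ of these solutions has the form $\{y:My\ge\beta\}$. If $Q\ne\emptyset$, we take $\beta_i=\min_{y\in Q}(My)_i$ and define
$$\Psi_\alpha(\vec\pi)=B(K),\qquad K(\lambda)=\ln\mathbb E_{\vec\pi}\,e^{\lambda\cdot(MY-\beta)}.$$
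If $Q=\emptyset$, we set $\Psi_\alpha(\vec\pi)=0$. Apart from the term $-\lambda\cdot\beta$, the function $K$ is a sum of single-agent terms. Also define
$$I_n^*=\sup_{\vec\pi\in\Pi^n}\min\Big\{I_\alpha(\mu_{\vec\pi}):\alpha\notin\mathcal X,\ \Pr_{\vec\pi}(r(P)=\alpha)>0\Big\},$$
where the minimum of the empty set is $\infty$.

**Theorem 3 (Min-smoothed likelihood with zero probabilities).** *Fix an agenda and a quota rule.*

*(a) If $\Pi$ is gapped, then $\Pr_{\vec\pi}(r(P)=\alpha)=\Theta(\Psi_\alpha(\vec\pi))$ uniformly in $n$ and $\vec\pi$. Hence*
$$\mathrm{DP}^{\min}(n)=\Theta\Big(\inf_{\vec\pi\in\Pi^n}\max_{\alpha\notin\mathcal X}\Psi_\alpha(\vec\pi)\Big).$$

*(b) If $\Pi$ is closed, then $\mathrm{DP}^{\min}(n)=\exp(-nI_n^*+o(n))$, where $\exp(-\infty)=0$.*

## 4 Conclusions and Future Work

The max-smoothed likelihood is now determined up to a constant factor for every fixed agenda, quota rule and set of distributions. For the min-adversary we reach this precision only when $\Pi$ is gapped. Can it be reached for every closed $\Pi$? Which exponents $\gamma$ occur for the max-adversary when $\Pi$ is finite? How do the constants behave when the number of propositions grows with $n$?

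# Supplementary Material

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, the assignment or the mixture.

## A Tools

We use three facts about linear systems.

- **(F1)** [8] For every real matrix $A$ there is $C$ with the following property. If $Ay\ge b$ is solvable and $y^0$ violates each inequality by at most $s$, then some solution is within distance $Cs$ of $y^0$.
- **(F2)** [4; 15, Theorem 17.2] For every integer matrix $A$ there is $C$ with the following property. If $Ay\ge b$ has an integer solution, then every real solution is within distance $C$ of an integer solution.
- **(F3)** [4; 15, Theorem 17.4] For every integer matrix $A$ there is an integer matrix $M$ such that, for every $b$, the convex hull of the integer solutions of $Ay\ge b$ is $\{y:My\ge\beta\}$ for some $\beta$.

Rounding $b$ up and applying (F1) and (F2) gives the following statement, which we call *proximity*. Let $A$ be a fixed integer matrix and $b$ any real vector. If $Ay\ge b$ has an integer solution, then every point that violates the system by $O(1)$ is within distance $O(1)$ of an integer solution.

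We also use Fischer's inequality: the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. In particular, it gives
$$(1+n)^{-k/2}e^{-nI_\alpha(\mu)}\le\Phi_{n,\alpha}(\mu)\le e^{-nI_\alpha(\mu)}\le1.\tag{2}$$

**Lemma 4 (Small balls).** *Let $Y$ be a sum of independent centered random vectors in $\mathbb R^\ell$, each of norm at most $a$. Let $\Gamma$ be its covariance, and put $\Delta=\det(\mathrm{Id}+\Gamma)^{-1/2}$. There are $c,C,R>0$, depending only on $\ell$ and $a$, such that:*

1. *every translate of $[0,1]^\ell$ contains $Y$ with probability at most $C\Delta$;*
2. *$\Pr(\|Y\|_\infty\le R)\ge c\Delta$.*

*Proof.* Let $\delta>0$ be small and let $\|\theta\|\le1$. For a summand $\xi$, put $v=\delta^2\mathbb E(\theta\cdot\xi)^2$. Taylor expansion gives $\mathbb Ee^{i\delta\theta\cdot\xi}=\exp(-v/2+O(\delta v))$. Multiplying over the summands,
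$$\varphi(\theta):=\mathbb Ee^{i\delta\theta\cdot Y}=\exp(-w/2+O(\delta w)),\qquad w=\delta^2\theta^{\mathsf T}\Gamma\theta.$$
For small $\delta$ it follows that
$$|\varphi|\le e^{-w/4},\qquad|\varphi-e^{-w/2}|\le C\delta e^{-w/4}.$$

Put $\Delta_\delta=\det(\mathrm{Id}+\delta^2\Gamma)^{-1/2}$. Over any fixed ball about the origin, the integrals of $e^{-w/2}$ and $e^{-w/4}$ are $\Theta(\Delta_\delta)$, uniformly in $\delta$ and $\Gamma$. To see this, diagonalize $\Gamma$ and compare the ball with cubes.

Let $\psi$ be the convolution square of a nonzero, even, nonnegative smooth function supported in the ball of radius $1/2$. Put $g(y)=\int\psi(\theta)e^{i\theta\cdot y}d\theta$. Then $\psi$ and $g$ are nonnegative, both are positive at $0$, and $g$ decays faster than any power. The estimates above give, for every $y$,
$$\mathbb Eg(\delta(Y-y))\le\int\psi|\varphi|\le C\Delta_\delta,\qquad \mathbb Eg(\delta Y)=\int\psi\varphi\ge(c-C\delta)\Delta_\delta.$$

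Fix $\delta$ so small that $c-C\delta>0$ and $g(\delta y)\ge g(0)/2$ on $[0,1]^\ell$. Now $\Delta_\delta=\Theta(\Delta)$, and the first inequality proves part 1.

By part 1 and the decay of $g$, we can choose $R$ so that the region $\|Y\|_\infty>R$ contributes at most half of the lower bound on $\mathbb Eg(\delta Y)$. Since $g$ is bounded, part 2 follows. ∎

Let $S$ be a sum of independent uniformly bounded vectors, with covariance $\Gamma$, and let $\lambda\ge0$. When $S\ge0$ we have $\lambda\cdot S\ge\|D_\lambda S\|_1$. Summing part 1 for $D_\lambda S$ over unit cubes gives
$$\mathbb E\big[e^{-\lambda\cdot S};\,S\ge0\big]\le C\det(\mathrm{Id}+D_\lambda\Gamma D_\lambda)^{-1/2}.\tag{3}$$

## B Proof of Theorem 1

Fix an outcome $\alpha$ that is effective at $n$, and omit it from subscripts. The estimates for a single outcome do not require it to be inconsistent.

Let $Z(P)$ be the sum of the margins of the votes in $P$. If $P\in V^n$ and $r(P)=\alpha$, then $Z(P)\ge0$, so all votes of $P$ lie in $W$. Averaging the distributions in Definition 1 gives a distribution $u$ with support exactly $W$ and $\sum_xu(x)z(x)\ge0$.

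The *tilt* of $\pi$ is the distribution
$$\pi^\lambda(x)=\pi(x)e^{\lambda\cdot z(x)-\Lambda_\pi(\lambda)}\qquad(x\in W).$$
Under $\pi^\lambda$, the margin has mean $\nabla\Lambda_\pi(\lambda)$ and covariance $\nabla^2\Lambda_\pi(\lambda)$. We write $\Pr_\lambda$ and $\mathbb E_\lambda$ when all agents are tilted.

**Step 1: Upper bound.** Let $\mu=\mu_{\vec\pi}$. If some agent gives $W$ probability zero, then $\alpha$ cannot occur. Otherwise, for every $\lambda\ge0$,
$$\Pr(r(P)=\alpha)\le e^{n\Lambda_\mu(\lambda)}\,\mathbb E_\lambda\big[e^{-\lambda\cdot Z};Z\ge0\big].$$
By (3), in both cases
$$\Pr_{\vec\pi}(r(P)=\alpha)\le C\Phi_n(\mu_{\vec\pi}).\tag{4}$$

**Step 2: Near misses.** Take $R$ from Lemma 4 with $\ell=k$ and $a=\sqrt k$. Put $N_1=k^2+k+2$ and $\sigma=3R+N_1$. A profile of any size is a *near miss* if all its votes lie in $W$ and $Z_i\ge-\sigma$ for all $i$.

**Lemma 5 (Likelihood of near misses).**

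1. *An assignment of $n$ agents with empirical mixture $\mu$ produces a near miss with probability at least $c\Phi_n(\mu)$.*
2. *Let $\mu$ be any mixture and let $0\le L\le n/2$. There is an assignment of between $n-L-N_1$ and $n-L$ agents, using at most $N_1$ distributions, that produces a near miss with probability at least $c\Phi_n(\mu)$.*

*Proof.* We may assume $\Phi_n(\mu)>0$. Then $\Lambda_\mu$ is bounded below on $\lambda\ge0$ by (2). Hence
$$n\Lambda_\mu(\lambda)+2R\sum_i(\lambda_i-\ln\lambda_i)$$
has a minimizer $\lambda>0$. We evaluate all functions at this point. It satisfies
$$n\,\partial_i\Lambda_\mu=2R/\lambda_i-2R\quad\text{for all }i.$$

Let $n_\pi$ denote the number of agents who receive $\pi$. In part 1, $n_\pi=n\mu(\pi)$. In part 2, first use Carathéodory's theorem to reduce $\mu$ to at most $N_1$ of its atoms, keeping the value, gradient and Hessian of $\Lambda_\mu$ at $\lambda$. Then set $n_\pi=\lfloor(n-L)\mu(\pi)\rfloor$.

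In both parts $n_\pi\le n\mu(\pi)$. Margins lie in $[-1,1]^k$ and $L\le n/2$, so the tilted mean $m=\sum_\pi n_\pi\nabla\Lambda_\pi$ satisfies
$$m_i\ge R/\lambda_i-2R-N_1.$$

Let $\mathcal E$ be the event that all votes lie in $W$ and $|Z_i-m_i|\le R+R/\lambda_i$ for all $i$. Every profile in $\mathcal E$ is a near miss. The tilted covariance of $Z$ is at most $n\nabla^2\Lambda_\mu$ in the semidefinite order. So Lemma 4, applied to $D_\lambda(Z-m)$, gives
$$\Pr\nolimits_\lambda(\mathcal E)\ge c\det(\mathrm{Id}+nD_\lambda\nabla^2\Lambda_\mu D_\lambda)^{-1/2}.$$

Put $H_\pi=\lambda\cdot\nabla\Lambda_\pi-\Lambda_\pi$. This is the relative entropy of $\pi^\lambda$ with respect to $\pi$, so it is nonnegative. On $\mathcal E$, the logarithm of the ratio of original to tilted probability is
$$\begin{aligned}\sum_\pi n_\pi\Lambda_\pi-\lambda\cdot Z&=-\sum_\pi n_\pi H_\pi-\lambda\cdot(Z-m)\\&\ge n\Lambda_\mu-n\lambda\cdot\nabla\Lambda_\mu-R\|\lambda\|_1-Rk\\&=n\Lambda_\mu+R\|\lambda\|_1-3Rk.\end{aligned}$$
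Thus $\Pr(\mathcal E)$ is at least a constant times the ratio in (1) for $K=n\Lambda_\mu$ at $\lambda$. The reduction of $\mu$ did not change that ratio, so it is at least $\Phi_n$ of the original mixture. ∎

**Step 3: Completing a near miss.**

**Lemma 6 (Completion).** *There is an integer $L_0$, independent of $n$, with the following property. If $\alpha$ is effective at $n$ and $L\ge L_0$, then every near miss with $n-L$ votes can be extended by $L$ votes from $W$ to a profile with outcome $\alpha$.*

*Proof.* Put $s_i=2\alpha_i-1$, and let $A$ be the integer matrix with entries $A_{i,x}=s_ix_i$ for $x\in W$. A histogram $h$ of $n$ votes from $W$ has outcome $\alpha$ exactly when $Ah\ge b$. Here $b_i=\lceil s_iq_in\rceil$ if $d_i=\alpha_i$, and $b_i=\lfloor s_iq_in\rfloor+1$ otherwise.

Let $h'$ be the histogram of the near miss. Consider the system
$$A(h'+y)\ge b,\qquad\sum_xy_x=L,$$
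with no sign constraints on $y\in\mathbb R^W$. It has the integer solution $h^*-h'$, where $h^*$ is the histogram of any profile in $V^n$ with outcome $\alpha$.

The point $Lu$ violates the system by at most $\sigma+1$. By proximity, some integer solution $y$ lies within a constant distance of $Lu$, and this constant is independent of $L$ and $n$. Since $u$ is positive on $W$, we have $y\ge0$ once $L$ is large enough. ∎

**Step 4: The max-adversary.** For each $x\in V$, fix $\pi_x\in\Pi$ with $\pi_x(x)>0$. We claim that for every mixture $\mu$, some assignment with at most $N_1+2^k$ distinct distributions yields $\alpha$ with probability at least $c\Phi_n(\mu)$.

If $n<2L_0$, fix a profile in $V^n$ with outcome $\alpha$, and assign $\pi_x$ to each agent who votes $x$ in it. This profile then has probability at least a constant, while $\Phi_n\le1$.

If $n\ge2L_0$, use the assignment of Lemma 5(2) with $L=L_0$. Between $L_0$ and $L_0+N_1$ agents remain. Every near miss has a completion by Lemma 6, and there are only boundedly many possible completions. So one fixed completion works with probability at least $c\Phi_n(\mu)$. Assign the corresponding distributions $\pi_x$ to the remaining agents. They cast that completion with constant probability, which proves the claim.

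The paradox is the union of at most $2^k$ outcomes, so the claim and (4) prove part (a). By (4), the empirical mixture $\mu'$ of the constructed assignment satisfies $\Phi_n(\mu')\ge c\Phi_n(\mu)$. This proves the bound on the number of atoms.

**Step 5: The min-adversary.** Let $\Pi$ be strictly positive. Then, for all $\pi,\pi'\in\Pi$ and $\lambda\ge0$,
$$|\Lambda_\pi(\lambda)-\Lambda_{\pi'}(\lambda)|\le\ln(1/\epsilon),\qquad\Lambda_\pi(\lambda)\ge\ln\epsilon.$$
The second inequality holds because $\sum_xu(x)\,\lambda\cdot z(x)\ge0$, so some $x\in W$ has $\lambda\cdot z(x)\ge0$. We first show that every assignment satisfies
$$\Pr_{\vec\pi}(r(P)=\alpha)=\Theta\big(\Phi_n(\mu_{\vec\pi})\big).\tag{5}$$

The upper bound is (4). For $n\le L_0$ the probability is at least $\epsilon^{L_0}$, so assume $n'=n-L_0\ge1$. Put
$$K=\sum_{j\le n}\Lambda_{\pi_j},\qquad K'=\sum_{j\le n'}\Lambda_{\pi_j}.$$
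By Lemmas 5(1) and 6, the probability of $\alpha$ is at least $c\,\epsilon^{L_0}B(K')$. It remains to check that $B(K)\le CB(K')$. Fix $\lambda\ge0$.

- Suppose $\Lambda_\pi(\lambda)>k+\ln(1/\epsilon)$ for some $\pi\in\Pi$. Then $K'(\lambda)\ge kn'$. The ratio in (1) for $K'$ is at least $e^{kn'}(1+n')^{-k/2}\ge1\ge B(K)$.
- Otherwise $K(\lambda)\le K'(\lambda)+C$. Also $\nabla^2K\succeq\nabla^2K'$. So the ratio for $K$ is at most a constant times the ratio for $K'$.

This proves (5), and with it the lower bound in part (b).

For the upper bound, fix a mixture $\mu$. By (2), $\Phi_{n,\alpha}(\mu)>0$ for every $\alpha\in\mathcal A_n$. Choose a point $\lambda_\alpha$ that attains this infimum within a factor $2$. Carathéodory's theorem gives a mixture $\mu'$ with at most $2^k(k^2+1)+1$ atoms that preserves the value and Hessian of $\Lambda_{\mu,\alpha}$ at $\lambda_\alpha$, simultaneously for all $\alpha$. Hence $\Phi_{n,\alpha}(\mu')\le2\Phi_{n,\alpha}(\mu)$, which proves the bound on the number of atoms.

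Now round the numbers $n\mu'(\pi)$ up or down to integers with sum $n$. This changes each $n\Lambda_{\mu',\alpha}(\lambda_\alpha)$ by $O(1)$. It changes each Hessian by a matrix of bounded norm, and therefore each determinant by a bounded factor. By (4), the resulting assignment has paradox probability $O(\max_\alpha\Phi_{n,\alpha}(\mu))$. ∎

## C Proof of Theorem 2

**Step 1: A saddle point.** Fix $\alpha$ and put $\bar\Lambda=\max_{\pi\in\Pi}\Lambda_\pi$. This is a continuous function of the vector $v=(\lambda\cdot z(x))_{x\in W}$, which ranges over a closed polyhedral cone. On this cone, $\bar\Lambda\ge\max_xv_x-C$ and $u\cdot v\ge0$. So the sublevel sets in $v$ are compact, and $\bar\Lambda$ has a minimizer $\lambda^*\ge0$.

Apply Danskin's theorem to $\max_\pi e^{\Lambda_\pi}$. It states that the subdifferential at $\lambda^*$ is the convex hull of the gradients of the functions attaining the maximum. Optimality of $\lambda^*$ therefore gives a mixture $\mu^*$ of maximizers with
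$$(\lambda-\lambda^*)\cdot\nabla\Lambda_{\mu^*}(\lambda^*)\ge0\quad\text{for all }\lambda\ge0.$$
Thus $\lambda^*$ minimizes $\Lambda_{\mu^*}$, and $I_\alpha(\mu^*)=I_\alpha$. Every mixture $\mu$ satisfies $\Lambda_\mu(\lambda^*)\le-I_\alpha$.

Part (a) now follows from Theorem 1(a) and (2). Its min version follows from Theorem 1(b) and (2).

**Step 2: The power of $n$.** For a fixed $\lambda^*\ge0$, let
$$\mathcal S=\{\lambda\ge0:\lambda\cdot z(x)=\lambda^*\cdot z(x)\text{ for all }x\in W\}.$$
Let $J$ be the set of coordinates that are positive somewhere on $\mathcal S$. Let $\rho$ be the affine dimension of the projection of $W$ onto $J$.

**Lemma 7.** *Let $\Pi$ be strictly positive. Every mixture $\mu$ satisfies*
$$\Phi_n(\mu)\le Cn^{-\rho/2}e^{n\Lambda_\mu(\lambda^*)}.$$
*If $\lambda^*$ minimizes $\Lambda_\mu$ over $\lambda\ge0$, the reverse inequality holds with a constant $c$. The constants may depend on $\lambda^*$, but not on $\mu$ or $n$.*

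*Proof.* The tilts $\pi^{\lambda^*}$ are uniformly bounded below on $W$. So $\nabla^2\Lambda_\mu(\lambda^*)\succeq c\Sigma$, where $\Sigma$ is the covariance of $z$ under the uniform distribution on $W$. By convexity, some $\lambda\in\mathcal S$ has support exactly $J$. It gives the same value and the same tilts as $\lambda^*$, and $D_\lambda\Sigma D_\lambda$ has rank $\rho$. Evaluating (1) at this point proves the upper bound.

For the lower bound, take any $\lambda\ge0$ and put
$$v_x=(\lambda-\lambda^*)\cdot z(x),\qquad\tau=\min\big(1,\max_x|v_x|\big),\qquad\omega=\max_xv_x-\min_xv_x.$$
Under each $\pi^{\lambda^*}$, the event $|v-\mathbb Ev|\ge\omega/2$ has probability bounded below. Since $e^y-1-y\ge c\min(1,y^2)$,
$$\Lambda_\pi(\lambda)-\Lambda_\pi(\lambda^*)=\mathbb Ev+\ln\mathbb Ee^{v-\mathbb Ev}\ge\mathbb Ev+c\min(1,\omega^2).$$
The $\mu$-average of $\mathbb Ev$ is $m=(\lambda-\lambda^*)\cdot\nabla\Lambda_\mu(\lambda^*)$, which is nonnegative by optimality. Also $\max_x|v_x|\le m+\omega$. Therefore
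$$\Lambda_\mu(\lambda)\ge\Lambda_\mu(\lambda^*)+c\tau^2.\tag{6}$$

By (F1) applied to $\mathcal S$, we have $\min(1,\lambda_i)\le C\tau$ for $i\notin J$. The $J\times J$ block of $\nabla^2\Lambda_\mu(\lambda)$ has bounded entries and rank at most $\rho$. By Fischer's inequality, the determinant in (1) is at most $Cn^\rho(1+Cn\tau^2)^k$. So the ratio in (1) is at least
$$c\,n^{-\rho/2}e^{n\Lambda_\mu(\lambda^*)}\cdot\frac{e^{cn\tau^2}}{(1+Cn\tau^2)^{k/2}}.$$
The last fraction is bounded below by a positive constant. ∎

Apply Lemma 7 to the point $\lambda^*$ of Step 1. Inequality (6) for $\mu^*$ shows that $\mathcal S$ is exactly the set of minimizers of $\bar\Lambda$, so $\rho=\rho_\alpha$. The upper bound for all $\mu$ and the lower bound for $\mu^*$ give
$$\sup_\mu\Phi_{n,\alpha}(\mu)=\Theta(n^{-\rho_\alpha/2}e^{-nI_\alpha}).$$
With Theorem 1(a), this proves part (b).

**Step 3: Existence of the exponent.** The real field with exponentiation is o-minimal [16]. Hence every function on a half-line that is definable in it, with real parameters, is eventually monotone [5, Chapter 3].

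Fix a nonempty set $\mathcal A$ that equals $\mathcal A_n$ for infinitely many $n$, and let $I$ be the corresponding rate. For real $t>1$, let $F(t)$ be the supremum of $\max_{\alpha\in\mathcal A}B(t\Lambda_{\mu,\alpha})$ over mixtures with at most $N$ atoms. Since $\Pi$ is semialgebraic, $F$ is definable. It is positive at infinitely many integers, and hence on a half-line.

It follows that $-(\ln F(t)+tI)/\ln t$ has a limit $\gamma\in[-\infty,\infty]$. By Theorem 1 and part (a), $\gamma\in[0,k/2]$, and part (c) follows. For the min version, replace the supremum by an infimum. ∎

## D Proof of Theorem 3

**Step 1: The tilt for part (a).** If $Q=\emptyset$, both sides vanish, so assume $Q\ne\emptyset$. Tilt the profile by the factor $e^{\lambda\cdot(MY-\beta)-K(\lambda)}$. The agents remain independent, and (3) gives the upper bound.

For the lower bound, suppose $M$ has $\ell$ rows and $\ell'$ columns, and put $G=\ell+\ell'+1$. Take $R$ from Lemma 4 in dimension $\ell+\ell'$, with a bound on the summands determined by $M$. Let $\eta>0$ be a small constant.

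Since $MY\ge\beta$ has positive probability, $K$ is bounded below on $\lambda\ge0$. So
$$K(\lambda)+\sum_i(\eta\lambda_i-R\ln\lambda_i)$$
has a minimizer $\lambda>0$. The tilted mean $\bar y=\mathbb E_\lambda Y$ satisfies
$$(M\bar y-\beta)_i=R/\lambda_i-\eta.$$

**Step 2: A target set with an integer point.** By (F1), $\bar y$ is within $C\eta$ of a point of $Q$. That point is the mean of a random integer point $y$ of $Q$. Apply Markov's inequality to the $G-1$ nonnegative integers $(My-\beta)_i$ and $y_e$. At some integer point of $Q$, none of them exceeds $G$ times its mean.

For small $\eta$, these bounds are at most $GR/\lambda_i+\frac12$ and $G\bar y_e+\frac12$, respectively. If $s\ge0$, an integer that is at most $s+\frac12$ is at most $2s$. So the system
$$0\le(My-\beta)_i\le2GR/\lambda_i\quad\text{for all }i,\qquad y_e\le2G\bar y_e\quad\text{for all }e\tag{7}$$
has an integer solution.

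**Step 3: Typical points are close to the target.** Put $\Delta=\det(\mathrm{Id}+D_\lambda\nabla^2K(\lambda)D_\lambda)^{-1/2}$. Apply Lemma 4 to $D_\lambda M(Y-\bar y)$, extended by the coordinates $(Y_e-\bar y_e)/\sqrt{1+\bar y_e}$. The added coordinates have variance at most $1$. By Fischer's inequality, they increase the determinant by a factor of at most $2^{\ell'}$. So, with tilted probability at least $c\Delta$,
$$|(M(Y-\bar y))_i|\le R+R/\lambda_i\quad\text{for all }i,\qquad|Y_e-\bar y_e|\le R\sqrt{1+\bar y_e}\quad\text{for all }e.$$

Each such value $y$ violates (7) by $O(1)$. By proximity, it is within distance $O(1)$ of an integer solution $y'$ of (7). The map $y\mapsto y'$ therefore has fibers of bounded size.

**Step 4: Comparing nearby points.** The histograms $y$ and $y'$ have the same group sizes. We pass from $y$ to $y'$ in $O(1)$ moves, changing each coordinate monotonically. A move changes one vote within a group, from $e=(T,x)$ to $e'=(T,x')$.

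Since $\Pi$ is gapped, each agent's tilted probabilities are within a factor $\epsilon^{-2}$ of the averages over that agent's group. Let $h$ be the current histogram and $h'$ the next one. Counting pairs of profiles that differ by this move gives
$$\Pr\nolimits_\lambda(Y=h')\ge\epsilon^4\cdot\frac{h_e}{\bar y_e}\cdot\frac{\bar y_{e'}}{h_{e'}+1}\cdot\Pr\nolimits_\lambda(Y=h).$$
Both fractions are bounded below, because
$$h_e\ge\max\big(1,\ \bar y_e-R\sqrt{1+\bar y_e}-C\big)\ge c\bar y_e,\qquad h_{e'}+1\le y'_{e'}\le2G\bar y_{e'}.$$

Hence (7) has tilted probability at least $c\Delta$. On (7), the outcome is $\alpha$ and $\lambda\cdot(MY-\beta)\le2GR\ell$. Removing the tilt gives
$$\Pr(r(P)=\alpha)\ge ce^{K(\lambda)}\Delta\ge c\Psi_\alpha(\vec\pi).$$
This proves part (a).

**Step 5: Closed sets.** By (4) and (2), $\mathrm{DP}^{\min}(n)\le Ce^{-nI_n^*}$. For the lower bound we may assume $I_n^*<\infty$.

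Fix a finite set $F\subseteq\Pi$. Let $\vec\pi\in F^n$, and let $\alpha$ have positive probability under $\vec\pi$. By Lemma 5(1) and (2), a near miss has probability at least $cn^{-k/2}e^{-nI_\alpha(\mu_{\vec\pi})}$.

Apply proximity to the linear system for the grouped histogram. It shows that every near miss of positive probability can be turned into a profile with outcome $\alpha$ by changing $O(1)$ votes within the agents' supports. Since $F$ is finite, this changes the probability of the profile by a bounded factor. Each resulting profile arises from at most $Cn^C$ near misses. Choosing $\alpha$ to attain the minimum in the definition of $I_n^*$, we obtain
$$\Pr_{\vec\pi}(P\text{ is a paradox})\ge c_F\,n^{-C_F}e^{-nI_n^*}\qquad\text{for all }\vec\pi\in F^n.$$

Finally, fix $\delta\in(0,1)$. For each $\pi'\in\Pi$, the set $\{\pi\in\Pi:\pi\ge(1-\delta)\pi'\}$ is a neighborhood of $\pi'$ in $\Pi$. By compactness, finitely many of these sets cover $\Pi$. Let $F$ be the set of their centers. Replacing each agent's distribution by a corresponding center gives
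$$\mathrm{DP}^{\min}(n)\ge(1-\delta)^n\,c_F\,n^{-C_F}e^{-nI_n^*}.$$
Since $\delta$ is arbitrary, part (b) follows. ∎
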